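# Can Clustering Create an Edge? Estimation of Precision Matrices after Arbitrary Distance-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** When subpopulations are unknown, precision matrices are often estimated within clusters found from the same data. The existing guarantee for this two-stage approach requires the clusters to be exactly right. We ask what is estimated when they are not. For $n$ observations from well-conditioned Gaussian subpopulations in dimension $p\gg n\log n$, we determine the worst-case selection bias over all clustering rules based on Euclidean distances. For every configuration of means, the bias of covariances within a subpopulation has, up to sampling error, the order of an explicit ridge leverage $h$. Classical inference for within-cluster covariances is valid for all such rules if and only if $\sqrt n\,h\to0$. This always holds in a homogeneous population. With entrywise bounded mean differences it holds when $n=o(p^{2/3})$, and the exponent is sharp. As a consequence, the Laplacian shrinkage estimator retains its rate of convergence when the dendrogram splits subpopulations arbitrarily into large clusters, provided $h$ is small. The proofs exploit independent Wishart noise hidden in the distance matrix.

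## 1 Introduction

Sparse precision matrices are a standard description of dependence in high-dimensional data, and their estimation from a single population is well understood (Rothman et al., 2008; Cai et al., 2011; Ravikumar et al., 2011). Much of this theory uses one probabilistic fact: each entry of the sample covariance matrix is within $O(\sqrt{\log p/n})$ of its target. Methods for several related subpopulations (Guo et al., 2011; Danaher et al., 2014) use the same fact group by group, with the groups specified in advance.

In applications such as cancer subtyping, the groups are themselves estimated. One can fit a mixture by a penalized EM algorithm, with guarantees that depend on a good initial value (Hao et al., 2018). A simpler approach is to cluster first and estimate afterwards. The HC-LASICH method of Saegusa and Shojaie (2016) does this. It takes both the memberships and a network of subpopulations from a dendrogram, and then estimates the precision matrices jointly with a graph Laplacian penalty.

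Their analysis takes place on the event that every observation is classified correctly, where clustering has no effect on the estimator. This event is demanding. It does not follow from their Condition 9 as printed, which admits two components with identity covariance and means one unit apart. It fails whenever the dendrogram is cut into too many clusters, and it fails in their simulations, where the average Rand index lies between 0.6 and 0.9. Outside this event, the members of a cluster have been selected because they resemble each other. It is then unclear whether an estimated edge reflects the population or the selection.

In this paper, we answer this question for every rule that sees the data through Euclidean distances. We assume neither separation of the subpopulations nor stability of the rule. The answer is governed by a number $h$, which measures how much the distances reveal about a single variable through its alignment with the subpopulation means. We bound the selection bias by a multiple of $h$, and show that in every model some rule attains this order. We also characterize when the selection can be ignored in inference.

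Section 2 describes the model and defines $h$. Section 3 contains the main results, and Section 4 applies them to HC-LASICH. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Model and Estimator

### 2.1 Problem Setup

Let $X_1,\dots,X_n\in\mathbb R^p$ be independent. Observation $a$ belongs to subpopulation $z_a\in\{1,\dots,K\}$ and has distribution $N(\mu_a,\Sigma_a)$, where $\mu_a=\mu^{(z_a)}$ and $\Sigma_a=\Sigma^{(z_a)}$. We condition on the memberships and treat them as fixed. The precision matrices are $\Omega^{(k)}=(\Sigma^{(k)})^{-1}$. The homogeneous case $K=1$ is included.

Let $D=(\|X_a-X_{a'}\|)_{a,a'}$ be the distance matrix. A *distance-based cluster* is a set $A\subset\{1,\dots,n\}$ that is a measurable function of $D$. Examples are the clusters returned by hierarchical clustering with any linkage, by $k$-means, and by spectral clustering with a radial kernel. Randomized algorithms are covered by conditioning on their seed.

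Write $\bar X_A$ and $\bar\mu_A$ for averages over $A$, and define

$$
\hat\Sigma_A=\frac1{|A|}\sum_{a\in A}(X_a-\bar X_A)(X_a-\bar X_A)^T,\qquad
\Sigma_A=\frac1{|A|}\sum_{a\in A}\left\{\Sigma_a+(\mu_a-\bar\mu_A)(\mu_a-\bar\mu_A)^T\right\}.
$$

The matrix $\Sigma_A$ is the covariance of a mixture with the same composition as $A$. It accounts for misclassification, so $\hat\Sigma_A-\Sigma_A$ consists of sampling error and selection bias. We also let

$$
\beta_{A,j}^2=\frac1{|A|}\sum_{a\in A}(\mu_{aj}-\bar\mu_{A,j})^2 .
$$

We call $A$ *pure* if it lies in one subpopulation $k$. In that case $\Sigma_A=\Sigma^{(k)}$ and $\beta_{A,j}=0$.

### 2.2 The Leverage of the Subpopulation Means

Let $\bar\mu$ be the average of all the $\mu_a$, and let $B=n^{-1}\sum_a(\mu_a-\bar\mu)(\mu_a-\bar\mu)^T$. Define

$$
R=B\left(B+\frac pnI\right)^{-1},\qquad h=\max_{k,j}\,\big(\Sigma^{(k)}R\,\Sigma^{(k)}\big)_{jj}.
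\tag{1}
$$

When $\Sigma^{(k)}=I$, this is the largest ridge leverage score of $B$ (Alaoui and Mahoney, 2015), with ridge parameter $p/n$. If all means are equal, then $h=0$, however different the covariances are. For two subpopulations with proportions $\pi_1,\pi_2$ and mean difference $\delta$,

$$
h=\frac{\max_k\|\Sigma^{(k)}\delta\|_\infty^2}{\|\delta\|^2+p/(n\pi_1\pi_2)}.
\tag{2}
$$

To interpret (2), note that the distances determine, up to a common shift, the projections of the observations on the difference of the two sample means. The order of the largest squared correlation between such a projection and a single variable is given by (2).

### 2.3 Connections to Other Approaches

Inference after clustering has mainly been studied for differences in means. Selective tests condition on the output of a particular algorithm (Gao et al., 2024; Chen and Witten, 2023; Chen and Gao, 2023), and have recently been extended to an unknown covariance matrix (Chen and Gao, 2026). Randomization and data thinning alter the data used for selection (Tian and Taylor, 2018; Neufeld et al., 2024). These methods correct for selection. We ask when no correction is needed, for all algorithms at once and with covariances as the target.

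Algorithm-free bounds can also be obtained from mutual information (Russo and Zou, 2016), but they are too weak here. Take zero means and identity covariance, let $X$ be the $n\times p$ data matrix, and let $G=XX^T$. A column of $X$ has conditional covariance $G/p$ given $G$. Its mutual information with $G$ is therefore at least $-\frac12\mathbb E\log\det(G/p)\ge n(n-1)/(4p)$. The resulting bound on the bias is at best of order $\sqrt{n/p}$, which is negligible for inference only if $n=o(\sqrt p)$. In this model our results require only $n\log n=o(p)$.

## 3 Theoretical Properties

For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $\|\cdot\|_{\infty/\infty}$ is the largest absolute row sum. We consider clusters with at least $\gamma n$ members, for a fixed $\gamma>0$. Positive constants $c,C,c_0,\dots$ depend only on $K$, $\gamma$ and the constant $\kappa$ below.

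**Condition 1 (Bounded covariances).** For some $\kappa\ge1$ and all $k$, we have $\Sigma^{(k)}\succeq\kappa^{-1}I$ and $\|\Sigma^{(k)}\|_{\infty/\infty}\le\kappa$.

**Condition 2 (Sample size).** $\log p\le n\le c_0p$, where $c_0$ is sufficiently small.

Let $\beta=\max_{k,k'}\|\mu^{(k)}-\mu^{(k')}\|_\infty$. Since $R\preceq I$ and $R\preceq(n/p)B$, Condition 1 gives

$$
h\le\kappa^2\min\{1,\ \beta^2n/p\}.
\tag{3}
$$

### 3.1 Consistency in the Elementwise Norm

Let $r_n=\sqrt{\log p/n}+e^{-cp/n}$. The second term is negligible once $p\ge Cn\log n$.

**Theorem 1.** *Suppose Conditions 1 and 2 hold, and let $A$ be a distance-based cluster. With probability at least $1-3p^{-2}$, either $|A|<\gamma n$ or, for all $i,j$,*

$$
\big|(\hat\Sigma_A-\Sigma_A)_{ij}\big|\le C\left\{r_n+h+(\beta_{A,i}+\beta_{A,j})\big(r_n+\sqrt h\big)\right\}.
$$

*In particular, the bound for a pure cluster in subpopulation $k$ is $\|\hat\Sigma_A-\Sigma^{(k)}\|_\infty\le C(r_n+h)$.*

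When the means are equal and $p\ge Cn\log n$, this is the rate for a subset chosen before seeing the data. The theorem also covers badly mixed clusters. If the pair of variables $(i,j)$ has the same distribution in every subpopulation, its covariance is estimated at rate $r_n+h$, whatever the Rand index.

The proof starts from the classical decomposition of a noncentral Wishart matrix into a central Wishart matrix and an independent remainder. It shows that the Gram matrix already contains noise of a kind that is added deliberately for privacy (Sheffet, 2019). A perturbation of one variable can be offset in this noise without changing any distance. This gives an integration by parts formula, related to the identity of Haff (1979), in which the clustering rule acts as a constant.

The formula leaves a remainder, which we reduce geometrically by using a fresh part of the noise at each step. The use of fresh randomness is in the spirit of the golfing scheme of Gross (2011). Moment bounds then follow by the argument of Chatterjee (2007).

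### 3.2 Asymptotic Normality

In asymptotic statements, $n\to\infty$ while $K,\kappa,\gamma$ stay fixed. The parameters and the clustering rule may vary with $n$.

**Theorem 2.** *Suppose Condition 1 holds, $n\log n/p\to0$ and $\sqrt n\,h\to0$. Let $A_1,\dots,A_{\hat K}$ be a fixed number of disjoint distance-based clusters that, with probability tending to one, are pure and have at least $\gamma n$ members each. Let $J$ be a nonrandom set of variables of fixed size, and put*

$$
Z_l=|A_l|^{1/2}\left\{(\Sigma_{A_l})_{JJ}^{-1/2}(\hat\Sigma_{A_l})_{JJ}(\Sigma_{A_l})_{JJ}^{-1/2}-I\right\}.
$$

*The conditional distribution of $(Z_1,\dots,Z_{\hat K})$ given $D$ converges weakly, in probability, to that of independent symmetric matrices with independent $N(0,2)$ entries on the diagonal and $N(0,1)$ entries above it.*

This is the limit for independent samples of fixed sizes. By the delta method, the usual tests for a correlation or a partial correlation within $J$ keep their asymptotic level, even conditionally on the whole dendrogram. The same holds for tests comparing two clusters. There is no conflict with the failure of naive tests found by Gao et al. (2024), whose statistic involves the entire mean vector.

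By (3), bounded $\beta$ and $n=o(p^{2/3})$ imply $\sqrt n\,h\to0$. By (2), for two subpopulations with bounded $\beta$ it also suffices that $\|\delta\|^2\gg\sqrt n$. This is far less than the separation $\|\delta\|^2\gtrsim\sqrt{p\log n}$ under which single linkage is known to succeed for spherical components (Even et al., 2024).

### 3.3 Lower Bounds

The next result shows that $h$ is the correct quantity in each individual model. Below, $|A|$ is nonrandom, and $\tilde\Sigma$ is a matrix on the same probability space, distributed as the sample covariance of $|A|$ independent draws from the subpopulation containing $A$.

**Theorem 3.**

*(i) Suppose Condition 1 holds, $n\le p$, every subpopulation has at least $\gamma n$ members, and $\liminf\sqrt n\,h>0$. There are a pure distance-based cluster $A$ with $|A|\ge\gamma n/5$ and a variable $j$ such that*

$$
P\big\{(\hat\Sigma_A)_{jj}\le\tilde\Sigma_{jj}-ch\big\}\to1 .
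$$

*(ii) In the setting of (i), take two subpopulations of equal size with identity covariance and $\delta=e_1+e_2$, so that $h=n/(2n+4p)$. Then also $P\{(\hat\Sigma_A)_{12}\le\tilde\Sigma_{12}-ch\}\to1$.*

*(iii) Let $K=1$, $\Sigma^{(1)}=\operatorname{diag}(2,1,\dots,1)$ and $n\ge C_0p$, for a large absolute constant $C_0$. There is a distance-based cluster with $|A|\ge n/5$ and $P(\|\hat\Sigma_A-\Sigma^{(1)}\|_\infty>1)\to1$.*

By part (i), for balanced subpopulations the condition $\sqrt n\,h\to0$ is necessary if Theorem 2 is to hold for all rules. In part (ii), variables 1 and 2 are independent within each subpopulation. Yet when $n\gg p^{2/3}$, the usual test finds an edge between them in a pure cluster with probability tending to one. The exponent $2/3$ is therefore sharp. Part (iii) shows that an upper bound on $n/p$ is needed even when $h=0$.

## 4 Laplacian Shrinkage after Imperfect Clustering

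Let $A_1,\dots,A_{\hat K}$ be disjoint distance-based clusters, where the fixed number $\hat K$ need not equal $K$. Let $\hat\Psi^{(l)}$ be their sample correlation matrices. The LASICH estimator $\hat\Theta$ of Saegusa and Shojaie (2016) minimizes

$$
\sum_l\frac{|A_l|}{n}\left\{\operatorname{tr}(\hat\Psi^{(l)}\Theta^{(l)})-\log\det\Theta^{(l)}\right\}
+\rho_n\sum_{i\ne j}\left\{\|\Theta_{ij}\|_1+\rho_2(\Theta_{ij}^TL\Theta_{ij})^{1/2}\right\}
\tag{4}
$$

over positive definite matrices. Here $\Theta_{ij}\in\mathbb R^{\hat K}$ collects the $(i,j)$ entries, and $L$ is the Laplacian of a network on the clusters. We allow $L$ to depend on the data in any way. The estimate $\hat\Omega^{(l)}$ is obtained by dividing the rows and columns of $\hat\Theta^{(l)}$ by the sample standard deviations in $A_l$.

Let $s$ be the number of off-diagonal positions at which some $\Omega^{(k)}$ is nonzero. For $\eta\in[0,1]$, put $\bar r_n=r_n+h+(1+\beta^2)\eta$.

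**Corollary 1.** *Suppose Conditions 1 and 2 hold, $\rho_2\|L\|_2^{1/2}\le\kappa$, $\rho_n=C_1\bar r_n$ and $\sqrt{s+1}\,\bar r_n\le c_1$. Outside an event of probability at most $3\hat Kp^{-2}$, the following holds. If each $A_l$ has at least $\gamma n$ members, of which a fraction at least $1-\eta$ come from one subpopulation $k(l)$, then*

$$
\sum_l\big\|\hat\Omega^{(l)}-\Omega^{(k(l))}\big\|_2\le C\sqrt{s+1}\;\bar r_n .
$$

Suppose that $p\ge Cn\log n$ and $h+(1+\beta^2)\eta\lesssim\sqrt{\log p/n}$. The rate is then $\sqrt{(s+1)\log p/n}$, which Saegusa and Shojaie (2016) obtain under exact recovery. Here several clusters may come from the same subpopulation, and they may divide it in any distance-based way. In particular, the rate holds for large clusters in a homogeneous population, where the dendrogram reflects only noise.

## 5 Discussion

In high dimensions, Euclidean distances carry little information about any one variable, unless that variable is aligned with the differences between subpopulation means. The leverage $h$ measures this exception up to constants.

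The results have limits. They use normality, and Theorem 2 concerns a fixed number of variables. We do not know whether the term $e^{-cp/n}$ can be removed, so the rate is not shown to be sharp for $p/\log p\ll n\lesssim p$. The rules in Theorem 3 are designed to create bias, and a standard linkage may create less. Finally, screening the variables before computing distances takes a procedure outside the class studied here.

## 6 Appendix: Proofs and Technical Details

Write $X=M+\mathcal E$, where $M$ and $\mathcal E$ have rows $\mu_a^T$ and $\varepsilon_a^T$. All quantities of interest are translation invariant, so we take $\bar\mu=0$. Then $B=M^TM/n$, and $D$ is a function of $G=XX^T$.

For a random vector or matrix, $\|\cdot\|_{L^q}$ is the $L^q$ norm of its Euclidean or spectral norm. The orthogonal projection on a subspace $U$ is $P_U$. We fix a set $J$ of variables, and allow constants to depend on $|J|$.

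### 6.1 Consistency in the Elementwise Norm

Theorem 1 follows from two moment bounds. Put $\omega=e^{-cp/n}+p^{-2}$.

**Lemma 1.** *Suppose Condition 1 holds and $n\le c_0p$. Let $q$ be even, with $2\le q\le6n$.*

*(i) If $y\in\mathbb R^n$ is a function of $G$ with $\|y\|\le1$, and $j\in J$, then*

$$
\|y^T\mathcal Ee_j\|_{L^q}\le C\{\sqrt q+\sqrt n(\sqrt h+\omega)\}.
$$

*(ii) Let $Q_1,\dots,Q_n$ be symmetric matrices supported on $J\times J$ that are functions of $G$ and satisfy $\|Q_a\|_\infty\le1$. Then*

$$
f=\sum_a\{\varepsilon_a^TQ_a\varepsilon_a-\operatorname{tr}(Q_a\Sigma_a)\}
\quad\text{satisfies}\quad
\|f\|_{L^q}\le C\{\sqrt{nq}+n(h+\omega)\}.
$$

The proof uses three further lemmas. Let $\mathcal W_n(m)$ be the $n\times n$ Wishart distribution with $m$ degrees of freedom and identity scale.

**Lemma 2.** *Let $W\sim\mathcal W_n(m)$ with $m\ge100n$, and let $S=2\kappa\{I-(m-n-1)W^{-1}\}$. For fixed unit vectors $x,y$ and integers $1\le q\le12n$,*

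$$
\|x^TSy\|_{L^q}\le C\sqrt{q/m},\qquad \|S\|_{L^q}\le C\sqrt{n/m}.
$$

*Proof.* The variable $\chi=1/(x^TW^{-1}x)$ is chi-squared with $\nu=m-n+1\ge8q$ degrees of freedom (Muirhead, 1982, Theorem 3.2.12), and $x^TSx=2\kappa(\chi-\nu+2)/\chi$. We have $\|\chi-\nu+2\|_{L^{2q}}\le C\sqrt{q\nu}$ and

$$
\mathbb E\chi^{-2q}=\prod_{i=1}^{2q}(\nu-2i)^{-1}\le(2/\nu)^{2q}.
$$

The Cauchy–Schwarz inequality gives the first bound for $x=y$, and polarization gives it in general.

The norm $\|S\|_2$ is at most twice the maximum of $|x^TSx|$ over a $1/4$-net of the sphere, which can be taken to have at most $9^n$ points. The first bound with $q=12n$ then gives the second. ∎

The next lemma extracts the noise from $G$. For a function with an $n\times p$ argument $\xi$, let $\partial_{a,u}$ denote the derivative in $\xi$ along $e_au^T$, with all other arguments held fixed.

**Lemma 3.** *Let $U\subset\mathbb R^p$ be a fixed subspace, and let $\xi=\mathcal EP_U$. Let $m_t\ge n+4$ be finitely many integers with $n+\dim U+\sum_tm_t\le p$. On an enlarged probability space there are independent $W_t\sim\mathcal W_n(m_t)$, independent of $\xi$, with the following property.*

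*Define $S_t$ from $W_t$ by the formula in Lemma 2. If $v\in U$ and $u=\Sigma_av\in U$, then*

$$
\mathbb E[F\,\varepsilon_a^Tv]=\mathbb E[\partial_{a,u}F]+\mathbb E[F\,(S_tXu)_a].
\tag{5}
$$

*Here $F=F(\xi,G,(W_{t'})_{t'\ne t})$ is any measurable function that is continuously differentiable along $e_au^T$, provided $F$ and the three integrands are integrable.*

*Proof.* Let $\sigma^2=1/(2\kappa)$. Write $\mathcal E=\mathcal E'+\sigma Z$, where all rows of $\mathcal E'$ and $Z$ are independent centered Gaussian vectors. The rows of $Z$ have covariance $I-P_U$, and row $a$ of $\mathcal E'$ has covariance

$$
\Sigma_a'=\Sigma_a-\sigma^2(I-P_U)\succ0 .
$$

Then $\xi=\mathcal E'P_U$. Put $Y=(M+\mathcal E')(I-P_U)$, which has rank at most $n$. Choose, measurably in $Y$, an orthogonal decomposition $U^\perp=V_0\oplus V_1\oplus\cdots$ such that $V_0$ contains the rows of $Y$ and $\dim V_t=m_t$ for $t\ge1$. Set

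$$
W_t=ZP_{V_t}Z^T,\qquad H=(Y+\sigma ZP_{V_0})(Y+\sigma ZP_{V_0})^T.
$$

By orthogonality,

$$
G=XP_UX^T+H+\sigma^2\sum_tW_t .
\tag{6}
$$

Given $\mathcal E'$, the matrices $H,W_1,W_2,\dots$ are independent, $W_t\sim\mathcal W_n(m_t)$, and the law of $H$ depends only on $Y$. This proves the independence statement.

Now condition on $Y$, $H$ and $(W_{t'})_{t'\ne t}$. The pair $(\xi,G)$ has density proportional to

$$
\exp\Big\{-\tfrac12\sum_{a'}(\varepsilon_{a'}')^T(\Sigma_{a'}')^{-1}\varepsilon_{a'}'\Big\}\cdot(\det W_t)^{(m_t-n-1)/2}e^{-\operatorname{tr}W_t/2}\,1\{W_t\succ0\},
$$

where $W_t$ is expressed through $(\xi,G)$ by (6). This density is continuously differentiable because $m_t\ge n+4$.

Since $\Sigma_a'v=u$, the logarithmic derivative of the first factor along $e_au^T$ is $-(\varepsilon'_a)^Tv=-\varepsilon_a^Tv$. At fixed $G$, equation (6) gives

$$
\partial_{a,u}W_t=-\sigma^{-2}\{e_a(Xu)^T+(Xu)e_a^T\}.
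$$

The logarithmic derivative of the Wishart factor is therefore $(S_tXu)_a$. On almost every line in this direction, the product of $F$ and the density is integrable and has an integrable derivative. That derivative integrates to zero, which is (5). ∎

We next specify the directions in which (5) will be applied. Let $\mathcal M$ be the span of the eigenvectors of $B$ with eigenvalue at least $p/n$. Its dimension is at most $n$. By (1),

$$
P_{\mathcal M}\preceq2R,\qquad \|Mv\|^2\le2p\,v^TRv\quad\text{for }v\perp\mathcal M .
\tag{7}
$$

Let $\Pi_k$ be the projection on $\mathcal M$ that is orthogonal for the inner product defined by $\Sigma^{(k)}$. Put

$$
\Lambda_k=\Sigma^{(k)}(I-\Pi_k)=\Sigma^{(k)}-\Pi_k^T\Sigma^{(k)}\Pi_k .
$$

Then $0\preceq\Lambda_k\preceq\kappa I$, and the range of $\Lambda_k$ is orthogonal to $\mathcal M$. For $j\in J$ and a word $w=(k_1,\dots,k_t)$ of length $|w|=t\ge1$ in the letters $1,\dots,K$, define

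$$
v_{jw}=\Lambda_{k_t}\cdots\Lambda_{k_1}e_j,\qquad x_{jw}=\Pi_{k_t}\Lambda_{k_{t-1}}\cdots\Lambda_{k_1}e_j .
$$

We claim that

$$
\|v_{jw}\|\le\kappa^t,\qquad \|x_{jw}\|\le(3\kappa^3)^t\sqrt h,\qquad \|Mv_{jw}\|\le(3\kappa^3)^t\sqrt{2ph}.
\tag{8}
$$

The first bound is immediate. For the others, consider the seminorm

$$
\psi(v)=\sup_{t\ge1}\max_{k_1,\dots,k_t}\kappa^{1-t}\,\|R^{1/2}\Sigma^{(k_t)}\cdots\Sigma^{(k_1)}v\|.
$$

It satisfies $\psi(v)\le\kappa\|v\|$ and $\psi(\Sigma^{(k)}v)\le\kappa\psi(v)$. Also $\psi(e_j)\le\sqrt h$, because $\|\Sigma^{(k_{t-1})}\cdots\Sigma^{(k_1)}e_j\|_1\le\kappa^{t-1}$.

For $x=\Pi_kv$ we have

$$
\kappa^{-1}\|x\|^2\le x^T\Sigma^{(k)}x=x^T\Sigma^{(k)}v\le\|x\|\,\|P_{\mathcal M}\Sigma^{(k)}v\|.
$$

Hence $\|\Pi_kv\|\le\sqrt2\kappa\,\psi(v)$ by (7), and so $\psi(v-\Pi_kv)\le3\kappa^2\psi(v)$. Both $\psi(\Lambda_kv)$ and $\|R^{1/2}\Lambda_kv\|$ are thus at most $3\kappa^3\psi(v)$. Induction and (7) prove (8). The bound on $\|\Pi_ke_j\|$ also gives

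$$
\|\Sigma^{(k)}-\Lambda_k\|_\infty\le Ch .
\tag{9}
$$

We now divide up the noise. Let $\alpha=(2K)^{-4}/(3K\kappa^3)$. By Lemma 2, there is an integer constant $m_*\ge100$ such that $\|S\|_{L^{12n}}\le\alpha$ whenever $m\ge m_*n$. Set

$$
T=\left\lfloor\min\left\{\frac{p}{8m_*n},\ \frac{\log p}{2\log(2K)}\right\}\right\rfloor .
$$

For small $c_0$ and $c$ we have $T\ge1$ and $(2K)^{-4T}\le C\omega$.

Let $U$ be spanned by $\mathcal M$ and by the vectors $e_j$ and $v_{jw}$ with $j\in J$ and $|w|\le T$. Then $n+\dim U\le2n+|J|\sqrt p\le p/2$. Apply Lemma 3 with two *batches* of $T$ Wishart matrices. Each batch has degrees of freedom $m_1=\lfloor p/8\rfloor$ and $m_2=\dots=m_T=m_*n$, so the total is at most $p/2$.

Let $I_k$ be the diagonal $n\times n$ matrix indicating subpopulation $k$. For either batch, put

$$
N_w=I_{k_1}S_1I_{k_2}S_2\cdots S_{t-1}I_{k_t}.
$$

The $S_t$ are independent. For $q\le12n$ and $t=|w|$, Lemma 2 therefore gives

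$$
\begin{aligned}
&\|N_w\|_{L^q}\le C\alpha^t, &&\|N_wS_t\|_{L^q}\le C\alpha^t\sqrt{n/p} &&(t\ge1),\\
&\|N_w\|_{L^q}\le C\alpha^t\sqrt{n/p},\quad &&\|(N_w)_{aa}\|_{L^q}\le C\alpha^t\sqrt{q/p}\quad &&(t\ge2).
\end{aligned}
\tag{10}
$$

For the last bound, condition on $S_2,\dots,S_{t-1}$ and apply the first inequality of Lemma 2 to $S_1$. Sums over words will be controlled by

$$
\sum_{|w|=t}(3\kappa^3\alpha)^t=(2K)^{-4t}.
\tag{11}
$$

Call a random vector $g\in\mathbb R^n$ *admissible* for a batch if:

- it is a function of $\xi$, $G$ and the matrices of the other batch;
- it is continuously differentiable along $e_au^T$ for all $a$ and all $u\in U\cap\mathcal M^\perp$;
- it and these derivatives are bounded by a polynomial in $\|\xi\|_2$.

No regularity is required in $G$, in $\mathcal EP_{\mathcal M}$ or in the other batch.

**Lemma 4.** *Fix a batch and $j\in J$. There are random vectors $b_j,\tilde b_j$ such that every admissible $g$ satisfies*

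$$
\mathbb E[g^T\mathcal Ee_j]=\sum_{1\le|w|\le T}\sum_a\mathbb E\big[(N_w^T\,\partial_{a,v_{jw}}g)_a\big]+\mathbb E[g^T(b_j+\tilde b_j)].
\tag{12}
$$

*The vector $b_j$ is a function of $\mathcal EP_{\mathcal M}$ and the batch. For $q\le12n$, we have $\|b_j\|_{L^q}\le C\sqrt{nh}$ and $\|\tilde b_j\|_{L^q}\le C\sqrt n\,\omega$.*

*Proof.* Begin with

$$
g^T\mathcal Ee_j=\sum_kg^TI_k\mathcal E\{\Pi_ke_j+(I-\Pi_k)e_j\}.
$$

For each $a$ in subpopulation $k$, apply (5) with $t=1$, $F=g_a$ and $v=(I-\Pi_k)e_j$, so that $u=\Lambda_ke_j$. Since $X=M+\mathcal E$, this shows that $\mathbb E[g^T\mathcal Ee_j]$ equals the following expression with $t=1$:

$$
\sum_{|w|=t}\mathbb E\Big[\sum_a(N_w^T\partial_{a,v_{jw}}g)_a+g^TN_w(\mathcal Ex_{jw}+S_tMv_{jw})+g^TN_wS_t\mathcal Ev_{jw}\Big].
$$

For $t<T$, treat each last term in the same way, with $S_tN_w^Tg$ in place of $g$, $v_{jw}$ in place of $e_j$, and $W_{t+1}$ in place of $W_1$. The matrices $S_1,\dots,S_t$ are held fixed in this application of (5), so they contribute no derivatives. Integrability follows from Lemma 2 and the polynomial bound on $g$. The result is the displayed expression with $t+1$.

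After $T$ steps we obtain (12), with

$$
b_j=\sum_{1\le|w|\le T}N_w(\mathcal Ex_{jw}+S_{|w|}Mv_{jw}),\qquad \tilde b_j=\sum_{|w|=T}N_wS_T\mathcal Ev_{jw}.
$$

As $x_{jw}\in\mathcal M$, the vector $b_j$ has the stated form. For $x\in U$, the vector $\mathcal Ex$ is independent of the batch and satisfies $\|\mathcal Ex\|_{L^q}\le C\sqrt n\|x\|$. The two bounds now follow from (8), (10) and (11). ∎

*Proof of Lemma 1.* Suppose that a variable $f\in L^q$ satisfies

$$
\mathbb E[f\phi(f)]=\mathbb E[\tau\phi'(f)]+\mathbb E[\zeta\phi(f)]
\tag{13}
$$

for $\phi(x)=x^{q-1}$. Hölder's inequality gives $\|f\|_{L^q}^2\le q\|\tau\|_{L^{q/2}}+\|\zeta\|_{L^q}\|f\|_{L^q}$, and hence

$$
\|f\|_{L^q}\le(q\|\tau\|_{L^{q/2}})^{1/2}+\|\zeta\|_{L^q}.
\tag{14}
$$

(i) We prove a stronger statement, in which $q\le12n$ and $y$ may depend on $G$, $\mathcal EP_{\mathcal M}$ and the first batch. With $f=y^T\mathcal Ee_j$, the vector $g=y\phi(f)$ is admissible for the second batch. For $u\in U\cap\mathcal M^\perp$ we have $\partial_{a,u}y=0$ and $\partial_{a,u}f=y_au_j$. Lemma 4 gives (13) with

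$$
\tau=\sum_w(y^TN_wy)(v_{jw})_j,\qquad \zeta=y^T(b_j+\tilde b_j).
$$

By (8), (10) and (11), $\|\tau\|_{L^q}\le C$. The claim follows from (14) and Lemma 4.

(ii) Let $g_j\in\mathbb R^n$ have entries $(Q_a\varepsilon_a)_j$, so that $\sum_a\varepsilon_a^TQ_a\varepsilon_a=\sum_{j\in J}g_j^T\mathcal Ee_j$. We have

$$
\partial_{a,u}g_j=(Q_au)_je_a,\qquad \partial_{a,u}f=2\sum_{i\in J}u_i(g_i)_a.
$$

Apply Lemma 4 with the first batch to $g=g_j\phi(f)$, and sum over $j$. This gives (13) with

$$
\tau=2\sum_w\sum_{i,j\in J}(v_{jw})_i\,g_j^TN_wg_i
\tag{15}
$$

and

$$
\zeta=\sum_a\operatorname{tr}\{Q_a(\Lambda_{z_a}-\Sigma_a)\}
+\sum_{j\in J}\sum_{|w|\ge2}\sum_a(N_w)_{aa}(Q_av_{jw})_j
+\sum_{j\in J}g_j^T\tilde b_j+\sum_{j\in J}g_j^Tb_j .
$$

Each $\|g_j\|$ is at most $\sum_{i\in J}\|\mathcal Ee_i\|$, which is independent of the batch. Therefore $\|\tau\|_{L^{q/2}}\le Cn$.

The first three terms of $\zeta$ have $L^q$ norms at most $Cnh$, $Cn\sqrt{q/p}$ and $Cn\omega$, by (9), (10) and Lemma 4 respectively. For the fourth, write

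$$
g_j^Tb_j=\|b_j\|\sum_{i\in J}y_{ij}^T\mathcal Ee_i,\qquad (y_{ij})_a=(Q_a)_{ij}(b_j)_a/\|b_j\|,
$$

with $0/0=0$. Here $\|y_{ij}\|\le1$, and $y_{ij}$ depends only on $G$, $\mathcal EP_{\mathcal M}$ and the first batch. The Cauchy–Schwarz inequality and the stronger form of (i) give

$$
\|g_j^Tb_j\|_{L^q}\le C\sqrt{nh}\,\{\sqrt q+\sqrt n(\sqrt h+\omega)\}.
$$

Since $h\le\kappa^2$, we conclude that

$$
\|\zeta\|_{L^q}\le C\left\{n(h+\omega)+\sqrt{nq}\,\big(\sqrt h+\sqrt{n/p}\big)\right\}.
\tag{16}
$$

Now apply (14). ∎

*Proof of Theorem 1.* The $(i,j)$ entry of $\hat\Sigma_A-\Sigma_A$ is

$$
\frac1{|A|}\sum_{a\in A}\{\varepsilon_{ai}\varepsilon_{aj}-(\Sigma_a)_{ij}\}-\bar\varepsilon_{A,i}\bar\varepsilon_{A,j}
+\frac1{|A|}\sum_{a\in A}\{(\mu_{ai}-\bar\mu_{A,i})\varepsilon_{aj}+(\mu_{aj}-\bar\mu_{A,j})\varepsilon_{ai}\}.
$$

Take $J=\{i,j\}$ and $q=2\lceil2\log p\rceil\le6n$. Apply Lemma 1(ii) with $Q_a=1\{a\in A\}(e_ie_j^T+e_je_i^T)/2$. Apply Lemma 1(i) with $y_a=1\{a\in A\}|A|^{-1/2}$, and also with

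$$
y_a=1\{a\in A\}\,\frac{\mu_{ai}-\bar\mu_{A,i}}{|A|^{1/2}\beta_{A,i}},
$$

where again $0/0=0$. Over all $i,j$ there are at most $3p^2$ statistics. By Markov's inequality, each exceeds $e$ times its moment bound with probability at most $e^{-q}\le p^{-4}$.

Suppose that none does and that $|A|\ge\gamma n$. Since $\omega\le Cr_n$, the three terms above are bounded by constant multiples of $r_n+h$, $(r_n+\sqrt h)^2$ and $(\beta_{A,i}+\beta_{A,j})(r_n+\sqrt h)$. The result follows because $r_n\le2$. ∎

### 6.2 Asymptotic Normality

*Proof of Theorem 2.* We use the characteristic function argument of Tikhomirov (1980). Fix symmetric matrices $\Upsilon_1,\dots,\Upsilon_{\hat K}$ of order $|J|$. The event that all clusters are pure and have at least $\gamma n$ members is determined by $G$. On this event, let

$$
Q_a=(n/|A_l|)^{1/2}(\Sigma_a)_{JJ}^{-1/2}\,\Upsilon_l\,(\Sigma_a)_{JJ}^{-1/2},\qquad a\in A_l,
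$$

padded with zeros. In all other cases let $Q_a=0$. These matrices have bounded entries. Let $f$ be as in Lemma 1(ii).

The assumptions give $\sqrt n(h+\omega)\to0$. By Lemma 1(i), $\sqrt n\,\bar\varepsilon_{A_l,i}\bar\varepsilon_{A_l,j}=o_P(1)$ for $i,j\in J$. Consequently,

$$
\sum_l\operatorname{tr}(\Upsilon_lZ_l)=f/\sqrt n+o_P(1).
$$

Let $V=2\sum_a\operatorname{tr}\{(Q_a\Sigma_a)^2\}$. This is a function of $G$, and it equals $2n\sum_l\operatorname{tr}(\Upsilon_l^2)$ with probability tending to one.

In (15), the words of length one contribute $2\sum_a\varepsilon_a^TQ_a\Lambda_{z_a}Q_a\varepsilon_a$. By Lemma 1(ii) and (9), this differs from $V$ by $o(n)$ in $L^1$. By (10), the longer words contribute $O(n\sqrt{n/p})$ in $L^1$. Together with (16) for $q=2$, we obtain

$$
\mathbb E|\tau-V|=o(n),\qquad \mathbb E|\zeta|=o(\sqrt n).
$$

The derivation of (13) applies to $\phi(x)=\exp(\mathrm i\vartheta x/\sqrt n)$ multiplied by any bounded function of $G$. Hence (13) holds conditionally on $G$ for this $\phi$. The function $\varphi(\vartheta)=\mathbb E\{\exp(\mathrm i\vartheta f/\sqrt n)\mid G\}$ thus satisfies

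$$
\left|\varphi'(\vartheta)+\vartheta\,\frac Vn\,\varphi(\vartheta)\right|\le\mathbb E\left(\frac{|\tau-V|}{n}+\frac{|\zeta|}{\sqrt n}\ \Big|\ G\right),\qquad0\le\vartheta\le1 .
$$

Multiplying by $\exp\{\vartheta^2V/(2n)\}$ and integrating shows that $|\varphi(1)-\exp\{-V/(2n)\}|$ obeys the same bound. Therefore $\varphi(1)\to\exp\{-\sum_l\operatorname{tr}(\Upsilon_l^2)\}$ in $L^1$. This is the characteristic function of the stated limit. Taking conditional expectations given $D$ completes the proof. ∎

### 6.3 Lower Bounds

*Proof of Theorem 3.* All three parts use one construction. Let subpopulation $k$ have $n_k$ members, and reserve a set $\mathcal I$ of $2\lfloor n_k/4\rfloor$ of them. Let $d=X^Ty$, where $y\in\mathbb R^n$ sums to zero, vanishes on $\mathcal I$, and depends at most on the distances among observations outside $\mathcal I$. For $a,a'\in\mathcal I$,

$$
(X_a-X_{a'})^Td=-\frac12\sum_{l=1}^ny_l\,(D_{al}^2-D_{a'l}^2).
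$$

The half $A$ of $\mathcal I$ with the smallest values of $X_a^Td$ is therefore a distance-based cluster.

Condition on the observations outside $\mathcal I$, and put $\theta=\Sigma^{(k)}d/(d^T\Sigma^{(k)}d)^{1/2}$. For $a\in\mathcal I$, write

$$
\varepsilon_a=t_a\theta+\varepsilon_a^\perp,\qquad t_a=d^T\varepsilon_a/(d^T\Sigma^{(k)}d)^{1/2}.
$$

The $t_a$ are standard normal and independent of the $\varepsilon_a^\perp$, and they determine $A$. Replace them by independent standard normal variables $\tilde t_a$, and let $\tilde\Sigma$ be the resulting sample covariance over $A$. This matrix has the required distribution.

Over $A$, the sample variances of $t_a$ and $\tilde t_a$ tend in probability to $1-2/\pi$ and $1$. Their sample covariances with any given coordinate of $\varepsilon_a^\perp$ are $O_P(n^{-1/2})$. Hence

$$
(\hat\Sigma_A-\tilde\Sigma)_{ij}=-\{2/\pi+o_P(1)\}\,\theta_i\theta_j+(|\theta_i|+|\theta_j|)\,O_P(n^{-1/2}).
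\tag{17}
$$

(i) Let $(k,j)$ attain the maximum in (1). Put $x=\Sigma^{(k)}e_j$ and $y^0=M(M^TM+pI)^{-1}x$. Then $y^0$ sums to zero, is constant on each subpopulation, and satisfies

$$
M^Ty^0=Rx,\qquad \|Rx\|^2+p\|y^0\|^2=x^TRx=h .
$$

Obtain $y$ from $y^0$ by setting it to zero on $\mathcal I$ and rescaling it on the rest of subpopulation $k$ to preserve its sum. Then $\|y\|^2\le2h/p$ and $d=Rx+\mathcal E^Ty$.

The vector $\mathcal E^Ty$ is Gaussian with covariance at most $(2\kappa h/p)I$. Since $hp\to\infty$, we have $x^Td=h\{1+o_P(1)\}$. Also $\|d\|^2\le10\kappa h$ with probability tending to one. It follows that

$$
\theta_j^2=\frac{(x^Td)^2}{d^T\Sigma^{(k)}d}\ge\frac{h}{11\kappa^2}
$$

with probability tending to one. As $nh\to\infty$, the first term of (17) dominates when $i=j$. This proves (i).

(ii) Here we may take $x=e_1$, and then $Rx=h(e_1+e_2)$. Both $d_1$ and $d_2$ equal $h\{1+o_P(1)\}$, so $\theta_2/\theta_1\to1$ in probability. Apply (17) to the entry $(1,2)$.

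(iii) Let $y$ be a leading eigenvector of the centered Gram matrix of the observations outside $\mathcal I$, scaled so that $\|d\|=1$. It sums to zero and is determined by their distances. The vector $d$ is then a leading eigenvector of their sample covariance matrix.

For large $C_0$, that matrix is within $0.05$ of $\Sigma^{(1)}$ in spectral norm with probability tending to one (Vershynin, 2018, Section 4.7). On this event $1+d_1^2=d^T\Sigma^{(1)}d\ge1.9$, so $\theta_1^2=4d_1^2/(1+d_1^2)\ge1.8$. Since $\tilde\Sigma_{11}\to2$ in probability and $3.6/\pi>1$, the claim follows from (17). ∎

### 6.4 Laplacian Shrinkage

*Proof of Corollary 1.* Apply Theorem 1 to each cluster. Under the stated composition,

$$
\beta_{A_l,j}^2\le\eta\beta^2,\qquad \|\Sigma_{A_l}-\Sigma^{(k(l))}\|_\infty\le(2\kappa+\beta^2)\eta.
$$

Therefore $\|\hat\Sigma_{A_l}-\Sigma^{(k(l))}\|_\infty\le C\bar r_n$. The variances lie in $[\kappa^{-1},\kappa]$. For suitable $C_1$ and $c_1$, the correlation matrices thus satisfy $\|\hat\Psi^{(l)}-\Psi^{(k(l))}\|_\infty\le\rho_n$, with no error on the diagonal.

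The rest is the deterministic argument of Rothman et al. (2008) and Saegusa and Shojaie (2016). Let $\Theta_0^{(l)}=(\Psi^{(k(l))})^{-1}$, whose spectral norm is at most $\kappa^2$. Consider a perturbation $\Delta$ with $\|\Delta\|_F\le1$, and take (4) to be infinite outside the positive definite cone.

Outside the $s$ nonzero positions, the increase in the penalty dominates the linear term of the likelihood. On those positions, the linear term and the penalty together decrease (4) by at most $(2+\kappa)\rho_n(\hat Ks)^{1/2}\|\Delta\|_F$. The change in (4) from $\Theta_0$ to $\Theta_0+\Delta$ is hence at least

$$
\frac{\gamma}{2(\kappa^2+1)^2}\|\Delta\|_F^2-(2+\kappa)\rho_n(\hat Ks)^{1/2}\|\Delta\|_F .
$$

Since $\hat K\le1/\gamma$, this is positive on a sphere of radius $C\rho_n\sqrt{s+1}\le1$. By convexity, $\|\hat\Theta-\Theta_0\|_F\le C\rho_n\sqrt{s+1}$. The diagonal matrices of inverse sample standard deviations are bounded and lie within $C\bar r_n$ of their targets in spectral norm. Rescaling gives the result. ∎
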